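# Over-parametrization Makes Random Feature Interpolation Computationally Private

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that fits arbitrary training labels cannot be differentially private, because anyone who holds a record can test it. We ask what such a model reveals to an attacker who does not already hold the record. We study the min-norm interpolator with $N$ public random Fourier features, released with Gaussian output perturbation. Assuming that learning with errors (LWE) is hard, we prove the $(\epsilon,\delta)$ privacy inequalities against every polynomial-size attacker who knows all the other records but is sufficiently uncertain about the target input. The variance added to each prediction is only $O(\log(1/\delta)/(\epsilon\sqrt N))$, so the fitting error and the privacy loss can vanish together as the model grows. This variance is optimal up to the factor $\log(1/\delta)$, and no polynomial decay in $N$ is possible against unbounded attackers. For sub-gaussian inputs and exponentially hard LWE, we also determine the necessary radius of uncertainty up to a factor $(\log\log N)^{1/2+o(1)}$. As consequences, differentially private learners can be made to fit their data at vanishing cost in risk, and a group represented by one record can receive correct predictions, while the guarantee above continues to hold.

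## 1 Introduction

Models trained on personal data are often large enough to fit every training label. This conflicts with differential privacy (DP) [2], which requires that removing one record barely changes the distribution of the model. The conflict matters for accuracy. Learning rare subpopulations can require memorization [6, 7], and private training is known to harm small groups the most [8].

Random feature models [3] are a natural place to study this conflict. A kernel machine stores its training inputs, while a random feature model stores only data-independent frequencies and a coefficient vector. Liao, Needell, Schaeffer and Xue [1] proposed to compute the min-norm interpolator with $N$ random Fourier features and add Gaussian noise to its coefficients. Their noise variance per coefficient is of order $1/N$, which suggests that over-parametrization helps privacy. However, a prediction sums $N$ coefficients, so the standard deviation $\tau$ of its noise does not decrease with $N$. Under DP it cannot, since an attacker may evaluate the model at the target input.

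That attacker already holds the input. Many privacy concerns involve attackers who want to learn about a record they do not hold. Even for them, existing results point toward leakage. One record of a generalized linear model can be recovered when the others are known [9], and reconstruction from random feature weights becomes feasible as the width grows [10, 11].

We show that width does give privacy once the attacker's computation is bounded. For fixed $\epsilon$, inverse-polynomial $\delta$ and inputs in $\mathbb R^d$, the picture is as follows.

| Attacker (knows all other records) | Noise level $\tau$ |
|---|---|
| Holds the target input | $\tau\gtrsim1$ is necessary |
| Uncertain about it, unbounded | $\tau\gtrsim(d\log N)^{-1/2}$ is necessary |
| Uncertain about it, polynomial size | $\tau\approx N^{-1/4}$ is necessary and, under LWE, sufficient (up to a logarithm) |

The algorithm has no secret key. All frequencies and all perturbed coefficients are published.

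### 1.1 Contributions

1. **Privacy with vanishing noise.** We prove that output perturbation with $\tau^2\asymp\log(1/\delta)/(\epsilon\sqrt N)$ is computationally private for $m$ records once $N\gtrsim m\log(m/\delta)$ (Theorem 5 and Corollary 6). The theorem covers arbitrary distributions of integer inputs with enough min-entropy, inputs with a bounded density in some coordinates, and the sub-gaussian inputs considered in [1]. The target label may depend on the input in any way.
2. **Accuracy that DP rules out.** Any DP learner can be corrected to fit separated training data while keeping its risk and satisfying our guarantee (Corollary 9). The model also predicts correctly in a neighborhood of each single record (Corollary 10).
3. **Matching attacks.** The noise level is optimal up to a logarithm, the uncertainty requirement is nearly optimal, and the restriction to efficient attackers is necessary (Theorem 11).

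### 1.2 Related work

**Private random feature models.** Random features were used for DP kernel learning in [4], and the min-norm interpolator was studied in [1]. Bombari and Mondelli [5] showed that, in a range of sample sizes, private gradient descent has vanishing excess risk however wide the model is. Those works concern standard DP. We use a weaker notion, under which width reduces the noise required.

**Leakage from large models.** Tan et al. [12] showed that membership inference with a known candidate becomes easier as a linear model grows. Iurada et al. [10] and Tansley et al. [11] gave finite-width reconstruction guarantees. Refael et al. [13] showed that a standard reconstruction objective can have many spurious solutions. Our guarantee holds against all efficient attacks, in a regime where exhaustive search succeeds. Our definition combines computational DP [14] with distributional privacy [15], for the informed adversary of [9].

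**Lattice problems and Fourier features.** The closest technical work concerns continuous LWE [17, 18]. It implies that a noisy cosine neuron is hard to learn [19], and it yields undetectable backdoors in random Fourier feature models [20]. Related ways of hiding a point while allowing proximity tests appear in [28, 29].

Our pseudorandomness lemmas adapt known reductions. We use the lossy argument of [21] (see also [25]), correlated errors in the spirit of [22, 23, 24], the Gaussian lifting and sparse secrets of [18], and the covariance correction of [26]. These tools hide a vector of independently perturbed phases. An interpolator is a nonlinear function of all the exact phases, and we must hide the presence of a record as well as its location. The main new step is to close this gap with nearly optimal noise.

### 1.3 Paper Organization

Section 2 gives the definitions and the hardness assumption. Section 3 states the algorithm and its guarantees. Section 4 gives the attacks, and Section 5 discusses limitations. The Appendix contains the full privacy proofs.

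## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $s_{\min}$ for the smallest singular value, and $\mathbb T=\mathbb R/\mathbb Z$. The letters $C,c$ denote positive universal constants that may change from line to line. A vector with law $\mathcal{CN}(0,s^2I)$ has independent $\mathcal N(0,s^2/2)$ real and imaginary parts.

We use two elementary bounds. If $\xi\in\mathbb C^N$ has independent mean-zero coordinates with $|\xi_k|\le3$, and $\|v\|\le1$, then Hoeffding's inequality gives
$$\mathbb P(|v^*\xi|>s)\le4e^{-s^2/36}.\tag{1}$$
If $z\sim\mathcal{CN}(0,\frac{\tau^2}{N}I_N)$, then for every fixed $v$,
$$d_{TV}(v+z,\,z)\le\sqrt N\|v\|/\tau.\tag{2}$$

### 2.2 Computational Privacy

Let $D=\{(x_j,y_j)\}_{j\le m}$ be a random dataset. The *target* is $(x,y)=(x_m,y_m)$, and $D'$ is $D$ with the target removed. The attacker's knowledge is a random variable $W$ that determines $D'$. An *attack of size $S$* is a measurable family $(T_w)$ of randomized Boolean circuits of size at most $S$. Thus unlimited preprocessing of $W$ is allowed.

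**Definition 1 (Computational Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta,S)$-private for $(D,W)$ if, for every attack of size $S$, the probabilities
$$\pi_1=\mathbb P\big(T_W(\mathcal M(D))=1\big),\qquad\pi_0=\mathbb P\big(T_W(\mathcal M(D'))=1\big)$$
satisfy $\pi_1\le e^\epsilon\pi_0+\delta$ and $\pi_0\le e^\epsilon\pi_1+\delta$.

Standard DP asks for this with $W=D$ and $S=\infty$, for every dataset and target. We instead require some uncertainty about $x$. For a discrete variable $t$, let $\operatorname{guess}(t\mid Z)=\mathbb E\max_s\mathbb P(t=s\mid Z)$.

**Definition 2 (Spread Input).** Let $R\ge1$. The input $x$ is $(h,R,\Delta)$-spread given $W$ if, for some $p\le d$, there are random $x_0\in\mathbb R^d$, $V\in\mathbb R^{d\times p}$ and $t\in\mathbb Z^p$, jointly distributed with $(D,W)$, such that $\|t\|\le R$ and $s_{\min}(V)\ge\Delta$ always, and
$$\mathbb P(x\ne x_0+Vt)\le2^{-h},\qquad\operatorname{guess}(t\mid W,x_0,V)\le2^{-h}.$$

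The algorithm does not use this representation. The next lemma is proved in the Appendix.

**Lemma 3.**

(a) If $x\in\mathbb Z^d$, $\|x\|\le R$ and $\operatorname{guess}(x\mid W)\le2^{-h}$, then $x$ is $(h,R,1)$-spread.

(b) Suppose that $\|x\|\le\rho$ and that some fixed $h$ coordinates of $x$ have joint density at most $(2\Delta)^{-h}$, given $W$ and the other coordinates. Then $x$ is $(h,\rho/\Delta+\sqrt h,\Delta)$-spread.

(c) Suppose that, given $W$, the coordinates of $x-\mathbb E[x\mid W]$ are independent, with variance $\gamma^2/d$ and sub-gaussian norm at most $\kappa_0\gamma/\sqrt d$. If $d$ is large in terms of $\kappa_0$, then $x$ is $\big(\frac n3\log_2d,\sqrt n,\frac{\gamma}{3\sqrt n}\big)$-spread for every integer $1\le n\le d^{1/3}$.

Conditioning on a further variable with $2^b$ values multiplies a guessing probability by at most $2^b$. So any $b$-bit attribute of the target, such as a class label, can be added to $W$ at the cost of $b$ bits of $h$. In particular, our guarantees also bound the probability that an efficient attacker guesses such an attribute, relative to a model trained without the target.

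### 2.3 Learning with Errors

Let $q$ be prime and let $s$ be uniform in $\mathbb Z_q^\ell$. An LWE sample [16] is $(v,\langle v,s\rangle/q+e\bmod1)$, with fresh uniform $v\in\mathbb Z_q^\ell$ and $e\sim\mathcal N(0,\alpha^2)$. Let $\operatorname{Adv}_{\ell,q,\alpha}(S)$ be the largest advantage of a size-$S$ circuit in distinguishing $S$ such samples from uniform samples in $\mathbb Z_q^\ell\times\mathbb T$.

**Assumption 1.** For each constant $b$, the following holds for all large $\ell$, all primes $q\le\ell^b$ and all $\alpha\ge\ell/q$.

- *Polynomial version:* $\operatorname{Adv}_{\ell,q,\alpha}(\ell^b)\le\ell^{-b}$.
- *Exponential version:* $\operatorname{Adv}_{\ell,q,\alpha}(2^{c_b\ell})\le2^{-c_b\ell}$, for some $c_b>0$.

Circuits read real numbers through their binary digits. We take $\sigma^{\pm1}$ (defined below), $\Delta^{-1}$ and all quantities describing the data to be at most $2^{\operatorname{poly}(N)}$. As usual for continuous LWE, we describe reductions in exact arithmetic. Ours use elementary functions, continuous and one-dimensional discrete Gaussian sampling, and inverses of matrices with $s_{\min}\ge2^{-\operatorname{poly}(N)}$. Polynomial-size circuits perform these operations to exponential accuracy. The variables passed to an attack have bounded densities, so rounding changes the digits it reads with exponentially small probability, which we ignore.

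### 2.4 Random Feature Model

Draw $\Omega=(\omega_1,\dots,\omega_N)$ i.i.d. from $\mathcal N(0,\sigma^2I_d)$, and set
$$a(v)=\big(e^{-i\langle\omega_k,v\rangle}\big)_{k\le N},\qquad K(v,v')=e^{-\sigma^2\|v-v'\|^2/2}.$$
A coefficient vector $\mathbf c$ defines the function $v\mapsto a(v)^*\mathbf c$. Let $A$ have rows $a(x_j)^*$. The min-norm solution is $\mathbf c^\sharp(D)=A^\dagger\mathbf y$. Throughout, $m\ge2$, $|y_j|\le1$ and $0<\delta\le e^{-2}$.

Let $A'$ be the matrix of $D'$, let $\mathbf c'=\mathbf c^\sharp(D')$, let $P$ be the orthogonal projection onto $\ker A'$, and write $a=a(x)$. If $Pa\ne0$, then
$$\mathbf c^\sharp(D)=\mathbf c'+\psi Pa,\qquad\psi=\frac{y-a^*\mathbf c'}{\|Pa\|^2}.\tag{3}$$
Indeed, $\mathbf c'\perp\ker A'$, and $\psi Pa$ is the shortest vector of $\ker A'$ that corrects the last equation.

We call the inputs *separated* if $\sigma^2\|x_i-x_j\|^2\ge4\log N$ for all $i\ne j$.

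**Lemma 4.** If the inputs are separated and $N\ge24m\log(m/\delta)$, then $AA^*\succeq\frac N2I$ with probability at least $1-\delta$. On this event, $A'A'^*\succeq\frac N2I$ and $\|\mathbf c^\sharp\|^2,\|\mathbf c'\|^2\le2m/N$.

*Proof.* The columns of $A$ are i.i.d. with squared norm $m$. Their second moment matrix is $(K(x_i,x_j))_{i,j}\succeq(1-m/N^2)I\succeq\frac34I$. The matrix Chernoff bound [33] states that a sum of independent positive semidefinite $m\times m$ matrices of norm at most $B$, whose mean has least eigenvalue $\mu$, has least eigenvalue below $\frac23\mu$ with probability at most $me^{-\mu/(18B)}$. Here this probability is at most $me^{-N/(24m)}\le\delta$. The other claims follow because $A'A'^*$ is a principal submatrix of $AA^*$ and $\|\mathbf y\|^2\le m$. ∎

## 3 Main Results

### 3.1 Algorithm

We analyze the mechanism of [1], with a different noise level and with noise in both the real and imaginary parts.

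> **Algorithm 1: Output perturbation of the min-norm interpolator**
>
> **Inputs:** dataset $D$, width $N$, frequency scale $\sigma$, noise level $\tau$.
>
> 1. Draw $\Omega$ and compute $\mathbf c^\sharp=A^\dagger\mathbf y$.
> 2. Draw $z\sim\mathcal{CN}(0,\frac{\tau^2}{N}I_N)$.
> 3. Release $\Omega$ and $\hat{\mathbf c}=\mathbf c^\sharp+z$. The model is $\hat f(v)=a(v)^*\hat{\mathbf c}$.

The noise in each prediction has law $\mathcal{CN}(0,\tau^2)$. In this normalization, [1] takes $\tau^2\asymp\log(1/\delta)/\epsilon^2$.

### 3.2 Privacy Guarantee

We need the model trained on the other records to be of moderate size.

**Assumption 2.** We have $N\ge338\,m\log(m/\delta)$, and with probability at least $1-2\delta$,
$$A'A'^*\succeq2^{-N}I\qquad\text{and}\qquad\|\mathbf c'\|^2\le1/\log(m/\delta).$$

The first inequality only ensures that $P$ and $\mathbf c'$ can be computed. By Lemma 4, both inequalities follow from the bound on $N$ if the inputs are separated with probability $1-\delta$. Separation itself is not required.

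**Theorem 5 (Privacy of the Over-parametrized Interpolator).** There is a universal constant $C$ with the following property. Let Assumption 2 hold, and let $x$ be $(h,R,\Delta)$-spread given $W$, with $\sigma\Delta\ge2$. Let $\epsilon,\tau\in(0,1]$ satisfy
$$\tau^2\ge\frac{C\log(1/\delta)}{\epsilon\sqrt N}.\tag{4}$$
Then for all $S$ and $\ell$, and every prime $q>2R$, Algorithm 1 is $(\epsilon,C(\delta+\zeta),S)$-private for $(D,W)$. Here
$$\zeta=(2N+1)\operatorname{Adv}_{\ell,q,\alpha}(S')+q^{\ell/2+1}2^{-h/2}+4Nd\,e^{-\sigma^2\Delta^2/2},\tag{5}$$
with $\alpha=1/(20R)$ and $S'=\operatorname{poly}(S,N,d,\ell,\log q,1/\delta)$.

*Sketch of proof.* The full proof is in the Appendix. By (3), the target contributes $\psi Pa$. In the analysis, we perturb the phases of $a$ by errors of constant size. The output noise masks this change, and LWE makes the perturbed vector pseudorandom. The scalar $\psi$ still depends on the exact phases, so the reduction cannot compute it. We therefore let $\psi$ be chosen adversarially, and show that a random vector remains masked even when it is multiplied by any scalar of size $O(1/N)$ that depends on it.

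**Corollary 6.** Fix constants $c_1>0$ and $c_2\ge1$. Let $d\le N^{c_2}$ and $\delta=N^{-c_2}$, let Assumption 2 hold, and let $\epsilon,\tau\in(0,1]$ satisfy (4). Suppose that one of the following holds.

(i) The polynomial version of Assumption 1 holds, $x$ is $(N^{c_1},N^{c_2},\Delta)$-spread, and $\sigma^2\Delta^2\ge2\log(Nd/\delta)$.

(ii) The exponential version holds, $x$ is as in Lemma 3(c) with $\kappa_0$ fixed and $d\ge N^{c_1}$, and
$$\frac{\gamma^2\sigma^2}{\log N\,\log\log N}\to\infty.$$

Then Algorithm 1 is $(\epsilon,C\delta,S(N))$-private for every polynomial $S$ and all large $N$.

*Proof.* In both cases we take a prime $q\in[20R\ell,40R\ell]$, so that $\alpha q\ge\ell$.

For (i), take $\ell=\lceil N^{c_1/2}\rceil$. Then $q$ and $S'$ are polynomial in $\ell$, and $\ell\log q=o(h)$. The first two terms of (5) are $N^{-\omega(1)}$, and the third is at most $4\delta$.

For (ii), use Lemma 3(c) with
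$$n=\Big\lfloor\min\Big\{\frac{\gamma^2\sigma^2}{18\log(Nd/\delta)},\ \log N\Big\}\Big\rfloor,\qquad\ell=\Big\lceil\log N\sqrt{n/\log\log N}\Big\rceil.$$
Then $\sigma^2\Delta^2\ge2\log(Nd/\delta)$ and $n/\log\log N\to\infty$. Hence $\ell/\log N\to\infty$, $q\le\ell^3$ and $\log q=O(\log\log N)$. Since $h\ge\frac{c_1}3n\log_2N$, we also have $\ell\log q=o(h)$. The terms of (5) are therefore bounded as before. ∎

For example, distinct integer inputs of polynomial norm and conditional min-entropy $N^{c_1}$ are protected once $\sigma^2$ is a sufficiently large multiple of $\log N$. Case (ii) includes the independent sub-gaussian inputs of [1], with $W=D'$. By Bernstein's inequality, their pairwise distances exceed $\gamma$ except with probability $m^2e^{-\Omega(d)}$, so they are separated. The analysis in [1] already assumes $\gamma^2\sigma^2\gtrsim\log m$. When $m$, $d$ and $N$ are polynomially related, (ii) strengthens that condition by only slightly more than a factor $\log\log N$.

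Below the level $N^{-1/4}$, membership becomes detectable (Section 4). The input nevertheless stays hidden at any inverse-polynomial noise level. The proof is in the Appendix.

**Proposition 7.** In case (i) of Corollary 6, replace (4) by $\tau\ge N^{-c_2}$, and suppose that $W$ determines $y$. Let $\mathcal M^\circ(W)$ be the output of Algorithm 1 when $a(x)$ is replaced by a vector of independent uniform points of the unit circle. For large $N$, every polynomial-size attack distinguishes the true release from $\mathcal M^\circ(W)$ with advantage at most $C\delta$.

### 3.3 Generalization Error

With the noise in (4), the released model stays close to the kernel expansion of its training data.

**Theorem 8 (Pointwise Error Bound).** Suppose that the inputs are separated and $N\ge Cm^2\log(m/\delta)$. For each fixed $v\in\mathbb R^d$, with probability at least $1-\delta$,
$$\Big|\hat f(v)-\sum_{j\le m}y_jK(v,x_j)\Big|\le C\Big(\tau+\frac m{\sqrt N}\Big)\sqrt{\log(m/\delta)}.$$

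*Proof.* Let $G=AA^*/N$, $\hat{\mathbf k}=Aa(v)/N$ and $\mathbf k=(K(v,x_j))_j$. By (1) and separation, with probability $1-\delta/2$ all entries of $G-I$ and $\hat{\mathbf k}-\mathbf k$ have modulus at most $\vartheta=C\sqrt{\log(m/\delta)/N}$. Our assumption on $N$ gives $m\vartheta\le1/2$. Hence $\mathbf b=G^{-1}\mathbf y$ satisfies $\|\mathbf b\|_\infty\le2$ and $\|\mathbf b-\mathbf y\|_\infty\le2m\vartheta$.

At most one input is closer to $v$ than $\sqrt{\log N}/\sigma$, so $\|\mathbf k\|_1\le1+m/\sqrt N\le2$. Since $a(v)^*\mathbf c^\sharp=\hat{\mathbf k}^*\mathbf b$,
$$|a(v)^*\mathbf c^\sharp-\mathbf k^*\mathbf y|\le\|\hat{\mathbf k}-\mathbf k\|_1\|\mathbf b\|_\infty+\|\mathbf k\|_1\|\mathbf b-\mathbf y\|_\infty\le6m\vartheta.$$
Finally, $|a(v)^*z|\le\tau\sqrt{\log(2/\delta)}$ with probability $1-\delta/2$. ∎

A narrow kernel predicts only near the training inputs. Population-level structure can be learned by any DP method, leaving Algorithm 1 to fit the residuals.

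**Corollary 9 (Making a Private Learner Fit Its Data).** In the setting of Corollary 6, suppose that the inputs are separated with probability $1-\delta$ and that $|y_j|\le1/2$. Let $g$, with $|g|\le1/2$, be the output of an $(\epsilon_1,\delta_1)$-DP learner, where $\epsilon_1\le1$. Run Algorithm 1 on the records $(x_j,y_j-g(x_j))$ and release $(g,\Omega,\hat{\mathbf c})$.

This release is $(\epsilon+\epsilon_1,C(\delta+\delta_1),S(N))$-private. Moreover, let $\mu$ be a test distribution with $\iint K^2\,d\mu\,d\mu\le N^{-3}$. With probability $1-O(1/N)$,
$$\max_j|(g+\hat f)(x_j)-y_j|\le\tau\sqrt{\log(m/\delta)},\qquad\|\hat f\|_{L^2(\mu)}\le2\tau+2\sqrt{m/N}.$$

Thus $g+\hat f$ nearly interpolates, and its $L^2(\mu)$ error exceeds that of $g$ by at most $2\tau+2\sqrt{m/N}$. The condition on $\mu$ holds for the sub-gaussian inputs of case (ii).

*Proof.* For fixed $D$, the release is a post-processing of $g$. So training $g$ on $D'$ instead of $D$ costs $(\epsilon_1,\delta_1)$. After this change, $g$ is generated from $W$ and fresh randomness, and $x$ is equally spread given $(W,g)$. Corollary 6 and Lemma 4 then remove the target from the residual dataset. The result is the whole procedure run on $D'$.

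The training error bound follows from Lemma 4 and a union bound on the noise. For the second bound, let $\Sigma=\int a(v)a(v)^*d\mu(v)$. Its diagonal entries equal $1$, and each off-diagonal entry has second moment $\iint K^2\,d\mu\,d\mu$. So $\mathbb E\|\Sigma-I\|_F^2\le1/N$, and $\|\Sigma\|\le2$ with probability $1-1/N$. Also $\|z\|^2\le2\tau^2$ with probability $1-1/N$. Now use $\|\hat f\|_{L^2(\mu)}^2=\hat{\mathbf c}^*\Sigma\hat{\mathbf c}$ and Lemma 4. ∎

### 3.4 Fairness Guarantee

The disparate impact of DP is largest for a group with a single training record. If the group's label is a fair sign independent of the remaining data, an $(\epsilon,\delta)$-DP learner predicts it with probability at most $e^\epsilon/2+\delta$, because without the record the probability is $1/2$. Our guarantee does not force this loss.

**Corollary 10.** Fix $c_0\in(0,1/2)$ and $c_2\ge1$. Suppose that the inputs are separated, $y_j\in\{\pm1\}$, $m\le N^{1/4}$ and $\tau\le N^{-1/4+o(1)}$. For large $N$, every $j$, and every fixed $v$ with
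$$\sigma^2\|v-x_j\|^2\le(1/2-c_0)\log N,$$
we have $\operatorname{sign}\operatorname{Re}\hat f(v)=y_j$ with probability at least $1-N^{-c_2}$.

*Proof.* We have $K(v,x_j)\ge N^{-1/4+c_0/2}$. The other kernel terms sum to at most $m/\sqrt N\le N^{-1/4}$, and the error in Theorem 8 is at most $N^{-1/4+o(1)}$. ∎

## 4 Matching Attacks

Let $\mathcal E_0$ be the event that $A$ has full row rank and $|y-a^*\mathbf c'|\ge1/2$, and let $p_0=\mathbb P(\mathcal E_0)$. On this event the other records do not already predict the target. If $y$ is an independent fair sign, then $p_0\ge(1-\delta)/2$ under the conditions of Lemma 4.

**Theorem 11 (Optimality).** The following hold for Algorithm 1 with $\tau\le1$.

(a) *Noise.* The attack that accepts when $\|\hat{\mathbf c}-\mathbf c'\|>\tau$ has
$$\pi_1-\pi_0\ge c\,p_0\min\Big\{1,\frac1{\tau^2\sqrt N}\Big\}.$$

(b) *Uncertainty.* In the setting of Corollary 10, suppose that $W$ determines a point $\bar x$ with $\sigma^2\|x-\bar x\|^2\le(1/2-c_0)\log N$ with probability $1-o(1)$. Then a polynomial-size attack has $\pi_1\to1$ and $\pi_0\to0$.

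(c) *Computation.* If $\|x\|,\sigma,d\le N^{c_2}$ and $\tau^2d\log N\to0$, then an unbounded attack has $\pi_1\ge p_0-o(1)$ and $\pi_0\to0$. If $W$ determines $x$, then $\tau\to0$ suffices.

Attack (a) only requires retraining on $D'$. For $p_0$ bounded below and small $\epsilon\ge\delta$, it forces $\tau^2\gtrsim1/(\epsilon\sqrt N)$, which matches (4) up to $\log(1/\delta)$. In Lemma 3(c), $\|x-\mathbb E[x\mid W]\|=(1+o(1))\gamma$ with high probability. So (b) and Corollary 6(ii) place the threshold for $\gamma^2\sigma^2$ between $(1/2-o(1))\log N$ and any $\omega(\log N\log\log N)$. By (c), the conclusion of Corollary 6 fails against unbounded attackers once $N\ge d^{2+\Omega(1)}$, for fixed $\epsilon$ and the smallest noise allowed by (4).

*Proof.* (a) Condition on $(D,\Omega)$, and let $w=\mathbf c^\sharp(D)-\mathbf c'$ and $\lambda=N\|w\|^2/\tau^2$. The noncentral chi-square variable $N\|w+z\|^2/\tau^2$ has law $\operatorname{Gamma}(N+J)$ with $J\sim\operatorname{Poisson}(\lambda)$. Without the target, the law is $\operatorname{Gamma}(N)$. For $j\ge0$,
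$$\mathbb P(\operatorname{Gamma}(N+j)>N)-\mathbb P(\operatorname{Gamma}(N)>N)=\mathbb P(N\le\operatorname{Poisson}(N)<N+j),$$
which is at least $c\min\{1,j/\sqrt N\}$ by Stirling's formula. In particular, the conditional advantage is never negative.

On $\mathcal E_0$ we have $1/2\le|a^*w|\le\sqrt N\|w\|$, so $\lambda\ge1/(4\tau^2)\ge1/4$. The Paley–Zygmund inequality gives $\mathbb P(J\ge\lambda/2)\ge1/20$, and the claim follows.

(b) Accept when $|\hat f(\bar x)-\sum_{j<m}y_jK(\bar x,x_j)|>N^{-1/4+c_0/4}$. By Theorem 8, with probability $1-o(1)$ this quantity is at most $N^{-1/4+o(1)}$ without the target, and at least $(1-o(1))N^{-1/4+c_0/2}$ with it.

(c) Let $g(v)=a(v)^*(\hat{\mathbf c}-\mathbf c')$, and accept when $\sup_{\|v\|\le N^{c_2}}|g(v)|>1/4$. With the target, on $\mathcal E_0$, we have $|g(x)|\ge1/2-|a^*z|$. Hence $\pi_1\ge p_0-o(1)$.

Without the target, $g(v)=a(v)^*z$. This function is $\|z\|\|\Omega\|_F$-Lipschitz, and that constant is $N^{O(1)}$ with probability $1-o(1)$. It therefore suffices that $|g|\le1/8$ on a fixed net of $N^{O(d)}$ points. This fails with probability at most $N^{O(d)}e^{-1/(64\tau^2)}\to0$. If $x$ is known, evaluate $g$ only at $x$. ∎

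## 5 Discussion

For the perturbed min-norm interpolator, over-parametrization reduces the noise needed for privacy at the rate $N^{-1/4}$. The reason is computational: the weights retain the record, but an efficient attacker cannot detect it without already knowing roughly where it is.

The guarantee is weaker than DP. It gives no protection against someone who holds the input or a close approximation of it, and Theorem 11 shows that this is unavoidable for Algorithm 1. It requires a kernel that is narrow relative to the attacker's uncertainty. It is also conditional on LWE, and we have not optimized the constants for practical use.

Several questions remain. One is to close the gaps of $\log(1/\delta)$ in the noise variance and $\log\log N$ in the squared uncertainty radius. Others are to protect a whole cluster of nearby records at once, and to treat networks whose first layer is also trained.

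## Appendix

We first prove Lemma 3. We then prove two lemmas on pseudorandomness and one on masking, and combine them to prove Theorem 5 and Proposition 7.

*Proof of Lemma 3.* For (a), take $x_0=0$, $V=I$ and $t=x$.

For (b), let $x_I$ consist of the $h$ given coordinates. Take $t=\lfloor x_I/\Delta\rfloor$, let $V$ be $\Delta$ times the coordinate embedding, and put $x_0=x-Vt$. If $\varrho$ is the conditional density of $x_I$, the conditional guessing probability is
$$\int_{[0,\Delta)^h}\max_t\varrho(r+\Delta t)\,dr\le2^{-h}.$$

For (c), condition on $W$. Choose $n$ disjoint blocks of $d_0=\lfloor d/n\rfloor$ coordinates, and let $M=\lceil d^{1/3}\rceil$. For each block, form a $d_0\times M$ matrix by placing that block of $x-\mathbb E[x\mid W]$ in a uniformly random column and filling the other columns with independent copies. Let $V$ be block diagonal with these matrices, padded with zero rows. Let $t\in\{0,1\}^{nM}$ indicate the chosen columns, and put $x_0=x-Vt$. Then $\|t\|=\sqrt n$, and $t$ is uniform on $M^n\ge2^h$ values, independently of $(W,x_0,V)$.

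By [34, Theorem 4.6.1], a $d_0\times M$ matrix with independent, centered, isotropic rows of sub-gaussian norm $O(\kappa_0)$ has $s_{\min}\ge\sqrt{d_0}-C\kappa_0^2(\sqrt M+r)$ with probability $1-2e^{-r^2}$. Take $r=d^{1/4}$, and note that $d_0\ge d/(2n)\ge d^{2/3}/2$. For large $d$,
$$s_{\min}(V)\ge\frac\gamma2\sqrt{d_0/d}\ge\frac\gamma{3\sqrt n}$$
except with probability $2ne^{-\sqrt d}\le2^{-h}$. On the exceptional event, replace $V$ by a fixed admissible matrix. This keeps $t$ independent of $(W,x_0,V)$. ∎

In the next two lemmas, $(x_0,V,t)$ is as in Definition 2, $q>2R$ is prime, and $\alpha=\beta/(2R)$ for a parameter $\beta>0$. The variables $\eta_k\sim\mathcal N(0,\beta^2)$ and $U_k\sim\operatorname{Unif}(\mathbb T)$ are fresh and independent. A distinguisher may depend arbitrarily on the side information, and $S'$ denotes its size with polynomial overhead.

**Lemma 12.** Let $Z=(W,x_0,V,\|t\|^2)$, and let $b_1,\dots,b_N$ be independent and uniform in $\mathbb T^p$. Given $Z$, the advantage in distinguishing
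$$\big(b_k,\ \langle b_k,t\rangle+\eta_k\bmod1\big)_{k\le N}\qquad\text{from}\qquad(b_k,U_k)_{k\le N}$$
is at most $(2N+1)\operatorname{Adv}_{\ell,q,\alpha}(S')+\frac12q^{\ell/2+1}2^{-h/2}$.

*Proof.* Given $t$, extend each $\eta_k$ to a centered Gaussian pair $(g_k,\eta_k)$ with
$$\operatorname{Cov}(g_k)=\alpha^2I_p,\qquad\operatorname{Cov}(g_k,\eta_k)=-2\alpha^2t.$$
This is possible because $\beta^2\ge4\alpha^2\|t\|^2$. Replacing $b_k$ by $b_k+g_k$ in both components leaves the first distribution unchanged. We now make four changes.

*First,* draw a uniform $H\in\mathbb Z_q^{\ell\times p}$, and replace each $b_k$ by $H^\top s_k/q+e_k$, with $s_k$ uniform in $\mathbb Z_q^\ell$ and $e_k\sim\mathcal N(0,\alpha^2I_p)$. For fixed $(Z,t)$, each replacement is an LWE challenge with secret $s_k$ and the columns of $H$ as public vectors. The total cost is $N\operatorname{Adv}$. The pairs become
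$$\big(H^\top s_k/q+E_k,\ \langle s_k,Ht\rangle/q+E_k'\big),\qquad E_k=e_k+g_k,\quad E_k'=\langle E_k,t\rangle+\eta_k.$$
Direct calculation gives
$$\operatorname{Cov}(E_k)=2\alpha^2I_p,\qquad\operatorname{Cov}(E_k,E_k')=0,\qquad\operatorname{Var}(E_k')=\beta^2-2\alpha^2\|t\|^2\ge\alpha^2.$$
So $E_k$ and $E_k'$ are independent, with laws determined by $Z$. Given $Z$, the pairs now depend on $t$ only through $Ht\bmod q$.

*Second,* replace $Ht$ by an independent uniform $v\in\mathbb Z_q^\ell$. Since $q>2R$ is prime, the maps $t\mapsto Ht$ form a universal hash family on $\{t\in\mathbb Z^p:\|t\|\le R\}$. The leftover hash lemma [27, Lemma 2.4] bounds the total variation distance between $(Z,H,Ht)$ and $(Z,H,v)$ by $\frac12\sqrt{q^\ell\operatorname{guess}(t\mid Z)}$. The integer $\|t\|^2$ takes at most $R^2+1\le q^2$ values, so $\operatorname{guess}(t\mid Z)\le q^22^{-h}$.

*Third,* the second components are now LWE samples with secret $v$ and public vectors $s_k$. Their noise variance is known from $Z$ and is at least $\alpha^2$. A reduction can add the missing noise and generate $H$ and the $E_k$ itself. So replacing these components by $U_k$ costs $\operatorname{Adv}$.

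*Fourth,* replace the first components by uniform vectors, one at a time, at cost $N\operatorname{Adv}$. ∎

**Lemma 13.** Suppose that $\sigma\Delta\ge2$, and let $\theta_k=\langle\omega_k,x\rangle/(2\pi)+\eta_k\bmod1$. Given $W$, the advantage in distinguishing $(\Omega,\theta)$ from $(\Omega,U)$ is at most the quantity $\zeta$ in (5), with $\alpha=\beta/(2R)$.

*Proof.* Given $V$, we lift a point $b\in\mathbb T^p$ to a frequency. First draw
$$\omega'\sim\mathcal N\big(0,\ \sigma^2I_d-\sigma^2\Delta^2V(V^\top V)^{-2}V^\top\big).$$
The covariance is positive semidefinite because $s_{\min}(V)\ge\Delta$. Next, with $\lambda=\sigma\Delta/(2\pi)$, draw $g$ from $\mathcal N(0,\lambda^2I_p)$ conditioned on
$$g\equiv b-V^\top\omega'/(2\pi)\pmod{\mathbb Z^p}.$$
This takes $p$ one-dimensional discrete Gaussian samples. Output $\omega=\omega'+2\pi V(V^\top V)^{-1}g$. Then $V^\top\omega/(2\pi)\equiv b$.

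If $b$ is uniform, the coset of $g$ is uniform and independent of $\omega'$. Had this coset instead been distributed as $\mathcal N(0,\lambda^2I_p)\bmod\mathbb Z^p$, the output would have law exactly $\mathcal N(0,\sigma^2I_d)$. The density of $\mathcal N(0,\lambda^2)\bmod1$ is
$$1+2\sum_{j\ge1}e^{-\sigma^2\Delta^2j^2/2}\cos(2\pi ju),$$
so this law is within $2e^{-\sigma^2\Delta^2/2}$ of uniform in total variation. Hence, conditionally on $(Z,t)$, the lifts of $N$ uniform points are within $2Nde^{-\sigma^2\Delta^2/2}$ of the law of $\Omega$.

Map each pair $(b_k,\varphi_k)$ of Lemma 12 to $(\omega_k,\varphi_k+\langle\omega_k,x_0\rangle/(2\pi))$, where $\omega_k$ is the lift of $b_k$. In the first distribution, the second component becomes $\langle\omega_k,x_0+Vt\rangle/(2\pi)+\eta_k$, because $t$ is an integer vector. In the second distribution, it stays independent and uniform. We add to the bound of Lemma 12 the lifting error for both distributions and the probability $2^{-h}$ that $x\ne x_0+Vt$. The sum is at most $\zeta$. ∎

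The next lemma is the source of the exponent $1/4$. It combines the second moment method for Gaussian mixtures [31] with hypercontractivity. The scalar $\psi$ in it may depend on $\xi$ arbitrarily.

**Lemma 14.** Let $\tau\le1$ and $\kappa=\log(1/\delta)/(\tau^2\sqrt N)\le1$. Let $P$ be a fixed orthogonal projection, and let $\xi\in\mathbb C^N$ have independent mean-zero coordinates with $|\xi_k|\le3$. Let $\psi$ be any complex random variable with $|\psi|\le28/N$, and let $z\sim\mathcal{CN}(0,\frac{\tau^2}NI_N)$ be independent of $(\psi,\xi)$. Then every measurable $T:\mathbb C^N\to[0,1]$ satisfies
$$\big|\mathbb ET(\psi P\xi+z)-\mathbb ET(z)\big|\le C_0\kappa\,\big(\mathbb ET(z)+\delta\big),$$
where $C_0\ge1$ is universal.

*Proof.* Rescale so that $z\sim\mathcal{CN}(0,I_N)$ and the shift is $w=(\sqrt N/\tau)\psi P\xi$. The likelihood ratio of $sw+z$ with respect to $z$ is
$$L_s(z)=\mathbb E_w\exp\big(2s\operatorname{Re}(w^*z)-s^2\|w\|^2\big).$$
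Put $r=\log(1/\delta)\ge2$ and $s=\sqrt{r-1}$. The Ornstein–Uhlenbeck operator
$$(\mathcal UF)(z)=\mathbb E_{z'}F\big(z/s+\sqrt{1-s^{-2}}\,z'\big)$$
maps $L_s$ to $L_1$. Nelson's inequality [32] states that $\|\mathcal UF\|_{L^r}\le\|F\|_{L^2}$. Therefore
$$\|L_1-1\|_{L^r}^2\le\|L_s-1\|_{L^2}^2=\mathbb Ee^X-1\le\mathbb EX+\mathbb E\big[X^2e^{|X|}\big],$$
where $X=2(r-1)\operatorname{Re}(w^*w')$ and $w'$ comes from an independent copy $(\psi',\xi')$.

For a unit vector $v$, Cauchy–Schwarz gives
$$|\mathbb E[\psi\,v^*\xi]|\le\frac{28}N\big(\mathbb E|v^*\xi|^2\big)^{1/2}\le\frac{84}N.$$
Hence $\mathbb EX=2(r-1)\|\mathbb Ew\|^2\le Cr/(\tau^2N)\le C\kappa^2$.

Next, $|X|\le C\kappa Y$ with $Y=|(P\xi)^*\xi'|/(3\sqrt N)$. Since $\|P\xi\|\le3\sqrt N$, conditioning on $\xi$ and using (1) gives $\mathbb P(Y>u)\le4e^{-u^2/36}$. As $\kappa\le1$, it follows that $\mathbb E[X^2e^{|X|}]\le C\kappa^2$.

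Thus $\|L_1-1\|_{L^r}\le C\kappa$. By Hölder's inequality, the difference in the statement is at most $C\kappa(\mathbb ET(z))^{1-1/r}$. Finally, $u^{1-1/r}\le e\max\{u,\delta\}$ for $u\in[0,1]$. ∎

*Proof of Theorem 5.* Take $\beta=1/10$ in Lemma 13, and define
$$\tilde a_k=e^{2\pi^2\beta^2}e^{-2\pi i\theta_k},\qquad u_k=e^{2\pi^2\beta^2}e^{-2\pi iU_k}.$$
We have $\mathbb Ee^{-2\pi i\eta_k}=e^{-2\pi^2\beta^2}$ and $e^{2\pi^2\beta^2}<2$. So, given $(D,W,\Omega)$, each of the vectors $\tilde a-a$ and $u$ has independent mean-zero coordinates bounded by $3$. By Lemma 13, the circuits constructed below distinguish $(\Omega,\tilde a)$ from $(\Omega,u)$ with advantage at most $\zeta$.

Let $\mathcal G$ be the event in Assumption 2. It depends only on $(W,\Omega)$, and on it a circuit can compute $\mathbf c'$ and $P$. Its complement has probability at most $2\delta$ in both experiments.

**Step 1: the scalar $\psi$ is small.** Put $\Lambda=\log(m/\delta)$. On $\mathcal G$, let $v_1,\dots,v_{m-1}$ be the Gram–Schmidt basis of the columns of $A'^*$, and let $v_0=\sqrt\Lambda\,\mathbf c'$. These $m$ vectors have norm at most $1$. By (1), for both $\xi=u$ and $\xi=\tilde a-a$,
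$$\mathbb P\Big(\mathcal G,\ \max_j|v_j^*\xi|>6\sqrt\Lambda\Big)\le4\delta.$$
A circuit can approximate this maximum. So indistinguishability gives $\max_j|v_j^*\tilde a|\le7\sqrt\Lambda$ except with probability $O(\delta)+\zeta$. Hence there is an event $\mathcal E\subset\mathcal G$, determined by $(D,W,\Omega)$ and of probability $1-O(\delta+\zeta)$, on which $\max_j|v_j^*a|\le13\sqrt\Lambda$. On $\mathcal E$,
$$|a^*\mathbf c'|\le13,\qquad\|Pa\|^2\ge N-169m\Lambda\ge N/2,\qquad|\psi|\le28/N.\tag{6}$$

**Step 2: discretization.** Let $\Gamma$ be a $(\delta\tau/N)$-net of the disk of radius $28/N$, contained in that disk, with $0\in\Gamma$ and $|\Gamma|=O((\delta\tau)^{-2})$. By (4), $|\Gamma|=\operatorname{poly}(N,1/\delta)$. Let $\hat\psi$ be a point of $\Gamma$ nearest to $\psi$ on $\mathcal E$, and let $\hat\psi=0$ otherwise. Fix an attack, and define
$$F(v)=\mathbb P\big(T_W(\Omega,\mathbf c'+v+z)=1\ \big|\ W,\Omega\big).$$
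Then $\pi_0=\mathbb EF(0)$. By (2) and (3),
$$|\pi_1-\mathbb EF(\hat\psi Pa)|\le C(\delta+\zeta).\tag{7}$$

**Step 3: perturbing the phases.** Let $\epsilon_0=C_0\kappa$. If the constant in (4) is large enough, then $\epsilon_0\le\epsilon/3$. Condition on $(D,W,\Omega)$, which fixes $\hat\psi$ and $a$. Apply Lemma 14 with $\xi=\tilde a-a$ to the attack shifted by $\mathbf c'+\hat\psi Pa$. Averaging gives
$$\big|\mathbb EF(\hat\psi P\tilde a)-\mathbb EF(\hat\psi Pa)\big|\le\epsilon_0\big(\mathbb EF(\hat\psi Pa)+\delta\big).\tag{8}$$

**Step 4: removing the dependence on $\hat\psi$.** We treat $\hat\psi$ as a short leakage and optimize over its values, in the spirit of [30]. Define
$$F^+(v)=\max_{\phi\in\Gamma}F(\phi Pv),\qquad F^-(v)=\min_{\phi\in\Gamma}F(\phi Pv).$$
Then
$$F^-(\tilde a)\le F(\hat\psi P\tilde a)\le F^+(\tilde a).\tag{9}$$
On $\mathcal G$, a circuit can estimate $F^\pm(v)$ to within $\delta$, with probability $1-\delta$, by running the attack $O(|\Gamma|\delta^{-2}\log(|\Gamma|/\delta))$ times. It can then output $1$ with the estimated probability. This circuit uses neither $x$ nor $y$. Hence
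$$|\mathbb EF^\pm(\tilde a)-\mathbb EF^\pm(u)|\le\zeta+C\delta.\tag{10}$$

**Step 5: removing the random vector.** Condition on $(W,\Omega)$. We have $F^\pm(u)=F(\phi^\pm Pu)$, where the optimizers $\phi^\pm\in\Gamma$ are functions of $u$ and do not depend on $z$. Lemma 14 with $\xi=u$ and scalar $\phi^\pm$ gives, after averaging,
$$|\mathbb EF^\pm(u)-\pi_0|\le\epsilon_0(\pi_0+\delta).\tag{11}$$

Combining (7)–(11) yields
$$(1-\epsilon_0)\pi_1\le(1+\epsilon_0)\pi_0+C(\delta+\zeta),\qquad(1-\epsilon_0)\pi_0\le(1+\epsilon_0)\pi_1+C(\delta+\zeta).$$
Since $\epsilon_0\le1/3$, we have $(1+\epsilon_0)/(1-\epsilon_0)\le e^{3\epsilon_0}\le e^\epsilon$. This proves both privacy inequalities. ∎

*Proof of Proposition 7.* On $\mathcal G$, define for $\|v\|\le\sqrt N$
$$\Psi(v)=\mathbf c'+(y-v^*\mathbf c')\,\frac{Pv}{\max\{\|Pv\|^2,N/2\}}.$$
The scalar factor is $1$-Lipschitz and has modulus at most $2\sqrt N$. The vector factor is $(2/N)$-Lipschitz and has norm at most $\sqrt{2/N}$. So $\Psi$ is $(6/\sqrt N)$-Lipschitz.

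Step 1 above did not involve $\tau$. By (3) and (6), the true coefficient vector equals $\Psi(a)$ except with probability $O(\delta)$. Let $u^\circ=(e^{-2\pi iU_k})_k$. By (1), $\|Pu^\circ\|^2\ge N/2$ except with probability $O(\delta)$, and then the unperturbed coefficient vector of $\mathcal M^\circ(W)$ equals $\Psi(u^\circ)$.

Now take $\beta=\delta\tau/(10\sqrt N)$, and put $a^\circ=(e^{-2\pi i\theta_k})_k$. Then $\mathbb E\|a-a^\circ\|\le2\pi\beta\sqrt N$. By (2), replacing $\Psi(a)+z$ by $\Psi(a^\circ)+z$ costs $O(\delta)$ in total variation. Finally, apply Lemma 13 with $\ell=\lceil N^{c_1/2}\rceil$ and a prime $q\in[\ell/\alpha,2\ell/\alpha]$. Since $1/\alpha$ is polynomial in $N$, we have $\zeta=O(\delta)$ as in Corollary 6(i). The map $\Psi$ is computable from $(W,\Omega)$ on $\mathcal G$, so replacing $a^\circ$ by $u^\circ$ also costs $O(\delta)$. ∎
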